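# Exact rates for bridge regression splines: a critical exponent for piecewise-smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecewise-smooth function is observed with Gaussian noise of known variance at $n=2^J$ equispaced points. A single spline of order $m\ge2$ is fitted by least squares with an $l_\rho$-penalty, $0\le\rho\le1$, on its truncated power coefficients. Over Sobolev and Besov-type classes with bounded jumps, we find the exact order of the worst-case mean squared error at the design points under the best possible tuning. An explicit data-driven rule attains this order. For smoothness $m$ and a fixed positive number of jumps, the minimax rate is attainable if and only if
$$0<\rho\le\frac1{m^2+(m-1)^2}.$$
Thus, however they are tuned, best subset selection of knots loses a power of $\log n$ and the LASSO loses a power of $n$. In the range above, the bridge spline adapts to unknown smoothness without logarithmic loss and needs no jump detection. Its number of knots is of the smallest possible order.

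Key words: adaptive estimation; bridge regression; knot selection; minimax rate; nonconvex penalty; penalized regression splines.

## 1 Introduction

Many regression curves are smooth apart from a few jumps. A spline fitted to such a curve has to average over long stretches in some places and turn very sharply in others. A common remedy is to treat the jumps separately. Abramovich, Antoniadis and Pensky (2006) locate them by wavelets. On each segment they then fit a *bridge regression spline*, a spline whose truncated power coefficients carry the $l_\rho$-penalty of Frank and Friedman (1993). They argue for $0<\rho\le1$ because it removes knots.

Their theory does not say what the exponent $\rho$ contributes. It allows the penalty to vanish, chooses the number of candidate knots from the known smoothness, and requires large, well separated jumps. It also assumes that all eigenvalues of $\mathbf X^T\mathbf X$ are of order $n$. This fails for truncated powers of order $m\ge2$ with $q\to\infty$ equispaced knots, since neighbouring columns differ by $O(1/q)$ in each entry.

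In this paper we drop the detection step, allow a knot at every interior design point, and determine what the bridge penalty achieves on its own. Consider the classes of Section 2.1, with smoothness $s\le m$ and at most $D$ bounded jumps, where $1\le D\le n^{1-\delta}$. We show that the best worst-case risk of bridge splines is of the exact order
$$\Big(\frac Ln\Big)^{\frac{2s}{2s+1}}+\Big(\frac{DL}n\Big)^{\alpha(\rho)},\qquad L=\min\Big(\frac1\rho,\log_2n\Big),\qquad \alpha(\rho)=\frac{2+2(m-1)\rho}{2+(4m-3)\rho},$$
uniformly in $0\le\rho\le1$. The upper bound holds for an explicit estimator. The lower bound holds simultaneously for all penalized and constrained global minimizers, so it covers every method of tuning.

The two endpoints have been studied before. For $\rho=1$ one obtains the locally adaptive regression splines of Mammen and van de Geer (1997), close relatives of trend filtering (Tibshirani, 2014). They are minimax when $f^{(m-1)}$ has bounded variation, which rules out jumps for $m\ge2$. For $\rho=0$ one obtains least squares splines with selected knots, whose oracle inequalities carry a logarithmic factor (see Shen, Han and Han, 2020). Our upper bound at $\rho=0$ is of this known type. Our lower bound shows that no choice of the number of knots removes the logarithm.

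Less is known between the endpoints. Nakhleh and Nowak (2025) study the same penalty for $m=2$ in the interpolation problem. Zhang and Wang (2023) put an $l_\rho$-penalty on a dictionary of neural networks. Their Besov risk bounds approach the minimax exponent only as $\rho\to0$. Both papers regard $l_\rho$ as a substitute for $l_0$. For splines we find that a fixed small $\rho>0$ has a strictly better rate than both $l_0$ and $l_1$. Other estimators, such as wavelet block thresholding, are already known to attain minimax rates without logarithmic loss in the presence of jumps (Hall, Kerkyacharian and Picard, 1999; Cai, 1999). Our contribution is to determine exactly when bridge splines do so, and how much they lose otherwise.

Section 2 sets out the model and notation. Section 3 constructs the estimator, and Section 4 gives the exact rates. Examples and remarks follow in Sections 5 and 6. The proofs are collected in the Appendix.

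## 2 Formulations and background

### 2.1 The model

We observe
$$Y_i=f(x_i)+\sigma Z_i,\qquad x_i=i/n,\quad i=1,\dots,n=2^J,$$
where the $Z_i$ are independent $N(0,1)$ variables and $\sigma>0$ is known. Write $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_n$. The loss of an estimator $\hat f$ is $\|\hat f-f\|_n^2$.

Fix an integer $m\ge2$ and assume $n\ge m$. A *polynomial* will always have degree less than $m$. For an interval $I$, let $\operatorname{osc}(f,I)$ be the distance from $f$ to the polynomials in the supremum norm on $I$. Throughout,
$$0<p\le2,\qquad 1/p<s\le m,\qquad R>0.$$
The class $\mathcal F(s,p,D)$ consists of the functions $f=f_0+f_1$ on $[0,1]$ such that:

**F1:** $f_0$ is continuous and, for every $t\in(0,1]$ and every finite family of disjoint intervals $I_k\subset[0,1]$ of length at most $t$,
$$\sum_k\operatorname{osc}(f_0,I_k)^p\le R^pt^{sp-1}.$$

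**F2:** $f_1$ is a piecewise polynomial with at most $D$ breakpoints, and $\sup|f_1|\le R$.

For $s<m$, **F1** is the usual description of Besov smoothness $B^s_{p,\infty}$ by local oscillations. For integer $s\le m$ and $p\ge1$, Taylor's formula shows that it follows from $\|f_0^{(s)}\|_{L_p}\le R$.

In particular, for a suitable $R$, the class $\mathcal F(m,2,D)$ contains any uniformly bounded set of functions with at most $D$ jumps from the amalgam Sobolev ball of Abramovich *et al.* (2006). To see this, take for $f_0$ the $m$-fold integral of the piecewise derivative $f^{(m)}$. We impose no lower bound on the sizes or spacings of the jumps.

The minimax risk over $\mathcal F(s,p,D)$ is at least $cn^{-2s/(2s+1)}$, by the standard application of Assouad's lemma to disjoint smooth bumps (Tsybakov, 2009, Chapter 2).

### 2.2 Bridge regression splines

Let $\mathcal S_n$ be the space of splines
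$$g(x)=\sum_{k=0}^{m-1}\gamma_kx^k+\sum_{i=1}^{n-1}\beta_i(x-x_i)_+^{m-1},\qquad 0\le x\le1.$$
The *knots* of $g$ are the $x_i$ with $\beta_i\ne0$. For $0\le\rho\le1$ put $P(g)=\sum_i|\beta_i|^\rho$, with the convention $0^0=0$.

We call $\hat g\in\mathcal S_n$ a *bridge fit* if
$$\|Y-\hat g\|_n\le\|Y-g\|_n\quad\text{for all } g\in\mathcal S_n\text{ with }P(g)\le P(\hat g).$$
Every global minimizer of $\|Y-g\|_n^2+\lambda P(g)$, $\lambda\ge0$, is a bridge fit. So is every least squares spline under a constraint $P(g)\le t$.

We use the notation
$$\varepsilon=\frac{\sigma}{\sqrt n},\qquad a=m-\tfrac12,\qquad b=1+(m-1)\rho,\qquad s'=s+\tfrac12-\tfrac1p,\qquad L=\min(1/\rho,J).$$
Note that $1/2<s'\le s$, $\alpha(\rho)=b/(b+a\rho)$, $1+a\rho=b+\rho/2$ and $1\le L^\rho<2$.

The *effective dimension* of a spline is
$$M(g)=\{L\varepsilon^{-\rho}P(g)\}^{1/(1+a\rho)}.$$
Both $P$ and $M$ are even and subadditive. For every $r>0$,
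$$\Big(\frac{\varepsilon^2M(g)}r\Big)^{1+a\rho}=L\Big(\frac{\varepsilon^2}r\Big)^br^{-\rho/2}P(g)\asymp\Big(\frac L{nr}\Big)^br^{-\rho/2}P(g).\tag{1}$$

Unless stated otherwise, the positive constants $c,C$, those implicit in $\asymp$, and the meaning of "$n$ large" depend only on $m,s,p,R,\sigma$ and the number $\delta$ in Theorem 4.1. They do not depend on $\rho$, $D$ or $f$.

## 3 A one-step bridge spline procedure

### 3.1 Choice of the smoothing parameter

Let $A=8(2\sqrt m+5)(2\sqrt m+13)$. For $K\in\{1,2,4,\dots\}$ define
$$\lambda_K=AL\varepsilon^{2-\rho}K^{-a\rho},\qquad\operatorname{pen}_K(g)=\lambda_KP(g)+A\varepsilon^2K.$$
Let $(\hat K,\hat f)$ be a measurable minimizer over $K$ and $g\in\mathcal S_n$ of
$$\|Y-g\|_n^2+\operatorname{pen}_K(g).\tag{2}$$
A minimizer exists. Only finitely many $K$ compete, the criterion is coercive when $\rho>0$, and there are finitely many sets of knots when $\rho=0$.

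The estimator $\hat f$ is a bridge fit with smoothing parameter $\lambda_{\hat K}$. It does not use $s,p,R$ or $D$.

**Proposition 3.1** *For every $f$ and every $0\le\rho\le1$,*
$$\mathbb E\{\|\hat f-f\|_n^2+\operatorname{pen}_{\hat K}(\hat f)\}\le C\inf_{g\in\mathcal S_n}\{\|g-f\|_n^2+\varepsilon^2M(g)+\varepsilon^2\},$$
*where $C$ depends only on $m$. The same bound holds if (2) is minimized only to within $\varepsilon^2$.*

### 3.2 Approximation at a small penalty

Smooth oscillation, jumps and isolated peaks each require a different amount of penalty. The three amounts are described by
$$\Psi_1(r)=r^{-b/(2s)},\qquad\Psi_2(r)=D^br^{-a\rho},\qquad\Psi_3(r)=r^{-a\rho/(2s')}.$$

**Proposition 3.2** *Let $f\in\mathcal F(s,p,D)$ and $\max(D,1)/n\le r\le1$. If $D\ge1$, there is $g\in\mathcal S_n$ with*
$$\|g-f\|_n^2\le Cr,\qquad r^{-\rho/2}P(g)\le C\{\Psi_1(r)+\Psi_2(r)\}.$$
*If $D=0$ and $s'b\ne sa\rho$, the same holds with $\Psi_3$ in place of $\Psi_2$, and with $C$ depending also on $\rho$.*

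In view of (1), the relevant rates are the solutions $r_k$ of $(nr/L)^b=\Psi_k(r)$:
$$r_1=\Big(\frac Ln\Big)^{\frac{2s}{2s+1}},\qquad r_2=\Big(\frac{DL}n\Big)^{\alpha(\rho)},\qquad r_3=\Big(\frac Ln\Big)^{\frac{2s'b}{2s'b+a\rho}}.\tag{3}$$

### 3.3 Computation

Bridge regression with $\rho<1$ and a general design matrix is strongly NP-hard (Chen *et al.*, 2014). For splines, dynamic programming reaches the accuracy that Proposition 3.1 requires.

**Proposition 3.3** *Fix $0<\rho\le1$. Criterion (2) can be minimized to within $\varepsilon^2$ in a number of real operations, including evaluations of powers, that is polynomial in $n$ and $\|Y\|_n/\sigma$. The degree depends on $m$ and $\rho$.*

## 4 Optimality of bridge regression splines

We first give a converse to Proposition 3.1. It says that a bridge fit must pay for its effective dimension.

**Proposition 4.1** *Fix $0<\omega<1/2$. There are $c>0$ and $n_0$, depending only on $m,\sigma,\omega$, with the following property. For $n\ge n_0$, any $f$ and any $0\le\rho\le1$, with probability at least $1-1/n$,*
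$$\|\hat g-f\|_n^2+\|g_0-f\|_n^2\ge c\min\{\varepsilon^2M(\hat g),\,n^{-2\omega}\}$$
*for all bridge fits $\hat g$ with $M(\hat g)\ge n^\omega$ and all $g_0\in\mathcal S_n$ with $P(g_0)\le P(\hat g)/2$.*

Our main result is the following.

**Theorem 4.1** *Let $m\ge2$, $0<p\le2$, $1/p<s\le m$ and $0<\delta<1$. For large $n$, all $0\le\rho\le1$ and all $1\le D\le n^{1-\delta}$, with $r_1,r_2$ as in (3):*

1. *The estimator $\hat f$ satisfies*
$$\sup_{f\in\mathcal F(s,p,D)}\mathbb E\|\hat f-f\|_n^2\le C(r_1+r_2).$$
2. *There is $f\in\mathcal F(s,p,D)$ such that, with probability at least $1-1/n$, every bridge fit $\hat g$ satisfies*
$$\|\hat g-f\|_n^2\ge c(r_1+r_2).$$

Part 2 applies even to an oracle that tunes the fit after seeing both $Y$ and $f$.

For fixed $\rho>0$ the factor $L$ is bounded, whereas $L=\log_2n$ for $\rho=0$. Moreover, $\alpha(\rho)\ge2s/(2s+1)$ is equivalent to $b\ge2sa\rho$. This gives:

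**Corollary 4.1** *Fix $0\le\rho\le1$ and $D\ge1$. Some choice of bridge fits attains the minimax rate $n^{-2s/(2s+1)}$ over $\mathcal F(s,p,D)$ if and only if*
$$0<\rho\le\frac1{(2m-1)s-m+1},$$
*and in that case $\hat f$ attains it. In particular, $\hat f$ is rate optimal simultaneously for all $0<p\le2$ and $1/p<s\le m$ if and only if*
$$0<\rho\le\rho_m:=\frac1{m^2+(m-1)^2}.$$

A scaling argument explains the two restrictions. A spline bump of width $h$ and norm $t$ has a penalty of order $(th^{-a})^\rho$. When $\rho=0$, the many narrow bumps cost no more than the few wide ones, so the penalty must be raised by a factor $\log n$ to keep them from fitting noise. Any fixed $\rho>0$ avoids this by charging more for narrow bumps. A jump, however, can only be followed by narrow bumps, and for large $\rho$ they become too expensive.

The next theorem shows that every single discontinuous function in the class suffers the polynomial loss. It also treats classes without jumps.

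**Theorem 4.2** *Fix $0\le\rho\le1$, and let the constants depend also on $\rho$.*

1. *Suppose that $\alpha(\rho)<2s/(2s+1)$. Fix $D\ge1$ and $f\in\mathcal F(s,p,D)$ with $f(\theta+)\ne f(\theta-)$ for some $\theta\in(0,1)$. There is $c_f>0$ such that, for $n\ge n_0(f)$, with probability at least $1-1/n$ every bridge fit has loss at least $c_fn^{-\alpha(\rho)}$.*
2. *If $s'b\ne sa\rho$, both parts of Theorem 4.1 hold for $D=0$, with $r_3$ in place of $r_2$.*

Finally, we quantify the claim that the bridge penalty leaves few knots.

**Proposition 4.2** *In the setting of Theorem 4.1, fix $0<\rho<1$. The expected number of knots of $\hat f$ is at most $C_\rho\,n(r_1+r_2)$, uniformly over $\mathcal F(s,p,D)$. In the optimal range of Corollary 4.1 this is $O(n^{1/(2s+1)})$.*

*Conversely, for each $C_0>0$ there is $c>0$ such that, for all large $n$, some $f\in\mathcal F(s,p,0)$ has the following property. Every $g\in\mathcal S_n$ with $\|g-f\|_n^2\le C_0n^{-2s/(2s+1)}$ has at least $cn^{1/(2s+1)}$ knots.*

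## 5 Examples

Table 1 specializes Theorem 4.1 to piecewise Sobolev functions with $s=m$, $p=2$ and fixed $D\ge1$.

Table 1: Exact order of the worst-case risk under the best tuning.

| Spline | $\rho_m$ | $\rho=0$ | fixed $0<\rho\le\rho_m$ | $\rho=1/2$ | $\rho=1$ |
|---|---|---|---|---|---|
| linear, $m=2$ | $1/5$ | $(\log n/n)^{4/5}$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ |
| quadratic, $m=3$ | $1/13$ | $(\log n/n)^{6/7}$ | $n^{-6/7}$ | $n^{-8/13}$ | $n^{-6/11}$ |
| cubic, $m=4$ | $1/25$ | $(\log n/n)^{8/9}$ | $n^{-8/9}$ | $n^{-10/17}$ | $n^{-8/15}$ |

The number of jumps may also grow. If $D\le n^d$ with $d<1/(2s+1)$, every sufficiently small fixed $\rho>0$ still gives the rate $n^{-2s/(2s+1)}$.

The choice of exponent matters even without jumps. By Theorem 4.2, the LASSO spline attains the minimax rate over $\mathcal F(s,p,0)$ when $p>2m/(m+s)$. It loses a power of $n$ when $p<2m/(m+s)$.

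## 6 Concluding remarks

The exponent of a bridge spline determines its rate of convergence. Over the classes considered here, with a fixed number of jumps, any $0<\rho\le\rho_m$ makes a separate detection step unnecessary for rate optimality. Neither $\rho=0$ nor $\rho=1$ does so.

The results concern an equispaced design, error at the design points, and global or nearly global minimizers. They do not cover the local minimizers that backfitting may return. The constant $A$ has not been optimized, and the algorithm of Proposition 3.3 is of high degree. A practical implementation remains to be developed.

## 7 Appendix

Write $e=\sigma(Z_1,\dots,Z_n)$. A *grid interval* is an interval $(k/n,l/n]\subset(0,1]$ with integers $k<l$. A *cell of level $j$*, $0\le j\le J$, is an interval $(k2^{-j},(k+1)2^{-j}]\subset(0,1]$.

For a grid interval $I$, let $d_I(f)=\min_q\|(f-q)\mathbf 1_I\|_n$, where $q$ ranges over polynomials. For $g\in\mathcal S_n$ put $B_I(g)=|I|^a\sum_{x_i\in I}|\beta_i|$, with $\beta_n=0$. Knots outside $I$ contribute a polynomial on $I$, and $t\mapsto t^\rho$ is subadditive. Hence
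$$d_I(g)\le B_I(g),\qquad\sum_{x_i\in I}|\beta_i|^\rho\ge\{|I|^{-a}B_I(g)\}^\rho.\tag{4}$$

### 7.1 Proof of Proposition 3.1

The key step is a bound on the noise that is uniform in $\rho$. It uses a discrete version of the multiwavelets of Alpert (1993). It also uses adaptive dyadic trees, as in Birman and Solomyak (1967) and Cohen *et al.* (2001).

**Lemma 7.1** *There is a random variable $U\ge0$ with $\mathbb P(U>t)\le\exp(-t^2/2)$ for $t\ge0$ such that, for all $g\in\mathcal S_n$ and $0<y\le1$,*
$$|\langle e,g\rangle_n|\le C_m\{y^{-1/3}\varepsilon\bar M^{1/2}\|g\|_n+16y^{1/3}\varepsilon^2\bar M\},$$
*where $\bar M=M(g)+1+U^2$ and $C_m=2\sqrt m+5$.*

**Proof of Lemma 7.1:** For a cell $I$, let $V_I\subset\mathbb R^n$ consist of the vectors that are polynomial on $I$ and zero elsewhere. If $I$ has level less than $J$ and halves $I',I''$, let $W_I$ be the orthogonal complement of $V_I$ in $V_{I'}\oplus V_{I''}$. Then $\dim W_I\le m$, and $\mathbb R^n$ is the orthogonal sum of $V_{(0,1]}$ and all the $W_I$. By (4), the projection of $g$ on $W_I$ has norm at most $B_I(g)$.

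A *tree* is a set of cells of level less than $J$ that contains all ancestors of its members. There are at most $4^l$ trees with $l$ cells. For a tree $T$, let $\Pi_T$ be the projection on $V_{(0,1]}\oplus\bigoplus_{I\in T}W_I$. Its rank is at most $m(|T|+1)$. Put
$$U=\max_T\Big(\varepsilon^{-1}\|\Pi_Te\|_n-(\sqrt m+2)\sqrt{|T|+1}\Big)_+.$$
Gaussian concentration gives
$$\mathbb P(U>t)\le\sum_{l\ge0}4^l\exp\{-(2\sqrt{l+1}+t)^2/2\}\le\exp(-t^2/2).$$

Fix $g$ and write $M=M(g)$. Since $B_I(g)$ increases with $I$, the cells of level less than $J$ with $B_I(g)>\varepsilon y$ form a tree $T(y)$. Let $H=My^{-1/a}$. By (4), the number of its cells of level $j$ is at most
$$P(g)(\varepsilon y2^{ja})^{-\rho}=(M/L)(H2^{-j})^{a\rho}.$$
The levels with $2^j\le H$ contain at most $2H$ cells in total. Over the remaining levels, the sum of $(H2^{-j})^{a\rho}$ is at most $\min\{J,(1-2^{-\rho})^{-1}\}\le2L$. Since $a\ge3/2$,
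$$|T(y)|\le2H+2M\le4My^{-2/3}.$$
It follows that $\|\Pi_{T(y)}e\|_n\le C_m\varepsilon y^{-1/3}\bar M^{1/2}$.

Now let $y_k=2^{-k}y$ and $\Pi_k=\Pi_{T(y_k)}$. Then $\Pi_kg=g$ for large $k$, and
$$\|(\Pi_{k+1}-\Pi_k)g\|_n\le\varepsilon y_k|T(y_{k+1})|^{1/2}\le4\varepsilon y_{k+1}^{2/3}\bar M^{1/2}.$$
Therefore
$$\begin{aligned}|\langle e,g\rangle_n|&\le\|\Pi_0e\|_n\|g\|_n+\sum_{k\ge0}\|\Pi_{k+1}e\|_n\|(\Pi_{k+1}-\Pi_k)g\|_n\\&\le C_m\varepsilon y^{-1/3}\bar M^{1/2}\|g\|_n+4C_m\varepsilon^2\bar M\sum_{k\ge1}y_k^{1/3}.\end{aligned}$$
The last sum is less than $4y^{1/3}$. □

We turn to the proposition. By the definition of $M$,
$$\operatorname{pen}_K(g)=A\varepsilon^2\{K+M(g)^{1+a\rho}K^{-a\rho}\}\ge A\varepsilon^2M(g).$$
Given $g$, let $K$ be the smallest power of two with $K\ge\max\{1,M(g)\}$. Then $\operatorname{pen}_K(g)\le A\varepsilon^2\{3M(g)+2\}$. If $(\hat K,\hat f)$ minimizes (2) to within $\varepsilon^2$, then
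$$\|\hat f-f\|_n^2+\operatorname{pen}_{\hat K}(\hat f)\le\|g-f\|_n^2+\operatorname{pen}_K(g)+2\langle e,\hat f-g\rangle_n+\varepsilon^2.$$
Apply Lemma 7.1 with $y=1$. Since $A/2=4C_m^2+32C_m$ and $M$ is subadditive,
$$2\langle e,\hat f-g\rangle_n\le\tfrac14\|\hat f-g\|_n^2+\tfrac12A\varepsilon^2\{M(\hat f)+M(g)+1+U^2\}.$$
Using $\frac14\|\hat f-g\|_n^2\le\frac12\|\hat f-f\|_n^2+\frac12\|g-f\|_n^2$, we obtain
$$\|\hat f-f\|_n^2+\operatorname{pen}_{\hat K}(\hat f)\le3\{\|g-f\|_n^2+\operatorname{pen}_K(g)\}+A\varepsilon^2(1+U^2)+2\varepsilon^2.$$
The result follows because $\mathbb EU^2\le2$. □

### 7.2 Proof of Proposition 3.2

We use a multiscale B-spline decomposition of the kind in DeVore and Popov (1988).

For $0\le j\le J$ and $-m<k<2^j$, let $N_{jk}\in\mathcal S_n$ be the B-spline with knots $2^{-j}k,\dots,2^{-j}(k+m)$, restricted to $[0,1]$. We have $0\le N_{jk}\le1$. At most $m+1$ of its coefficients $\beta_i$ are nonzero, and each is at most $C2^{j(m-1)}$ in absolute value.

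Choose a cell of level $j$ in the support of $N_{jk}$, and interpolate a function $F$ by a polynomial at $m$ equispaced points of that cell. Let $c_{jk}(F)$ be the coefficient of $N_{jk}$ in the B-spline expansion of this polynomial. The linear operator $Q_jF=\sum_kc_{jk}(F)N_{jk}$ fixes every spline with knots in $2^{-j}\mathbb Z$. By scaling, $|c_{jk}(F)|$ is at most $C$ times the supremum of $|F|$ on the support of $N_{jk}$.

Let $w_{jk}=\operatorname{osc}(F,[2^{-j}(k-4m),2^{-j}(k+4m)]\cap[0,1])$. Subtracting a best local polynomial from $F$ gives three bounds:

(i) $|F-Q_jF|\le Cw_{jk}$ on the cell $(2^{-j}k,2^{-j}(k+1)]$.

(ii) The truncated power coefficient of $Q_jF$ at $2^{-j}k$ is at most $C2^{j(m-1)}w_{jk}$ in absolute value.

(iii) $Q_jF-Q_{j-1}F=Q_j(F-Q_{j-1}F)=\sum_kd_{jk}N_{jk}$, where $|d_{jk}|\le Cw_{jk}$.

With $t_{jk}=2^{-j/2}w_{jk}$, the first two imply
$$\|F-Q_jF\|_n^2\le C\sum_kt_{jk}^2,\qquad P(Q_jF)\le C2^{ja\rho}\sum_kt_{jk}^\rho.\tag{5}$$
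Since $P$ is subadditive, we may approximate $f_0$ and $f_1$ separately.

*The piecewise polynomial part.* If $D=0$, then $f_1\in\mathcal S_n$ and $P(f_1)=0$. Otherwise take $F=f_1$ and $j=\lfloor\log_2(D/r)\rfloor\le J$. At most $CD$ of the $w_{jk}$ are nonzero, and each is at most $R$. By (5), $Q_jf_1$ has squared error at most $Cr$ and penalty at most
$$CD(D/r)^{(m-1)\rho}=Cr^{\rho/2}\Psi_2(r).$$

*The smooth part.* Take $F=f_0$. Let $u$ be either $p$ or $1/s$, and put $v=s+1/2-1/u$, so that $v$ is $s'$ or $1/2$ respectively. The intervals defining the $w_{jk}$ split into a bounded number of disjoint families. Hence **F1** and Hölder's inequality give
$$\sum_kt_{jk}^u\le C2^{-jvu}.\tag{6}$$
We construct $g$ such that
$$\|g-f_0\|_n^2\le Cr,\qquad r^{-\rho/2}P(g)\le C\{\Psi_1(r)+r^{-a\rho/(2v)}\}.\tag{7}$$

Let $j_0=\lfloor\log_2r^{-1/(2s)}\rfloor$ and $j_1=\lfloor\log_2r^{-1/(2v)}\rfloor$, so that $0\le j_0\le j_1\le J$. Since $u\le2$, (5) and (6) give $\|f_0-Q_{j_1}f_0\|_n^2\le Cr$. If $\rho>u$, they also give $P(Q_{j_1}f_0)\le C2^{j_1(a-v)\rho}$, and $g=Q_{j_1}f_0$ satisfies (7).

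Suppose now that $\rho\le u$. Hölder's inequality gives
$$P(Q_{j_0}f_0)\le C2^{j_0(b-s\rho)}\le Cr^{\rho/2}\Psi_1(r).$$
If $u=2$, then $j_0=j_1$ and $g=Q_{j_0}f_0$ satisfies (7). If $u<2$, take weights $\mu_j\in(0,1]$, to be chosen below. Define thresholds by $\tau_j^{2-u}=r\mu_j^22^{jvu}$ and set
$$g=Q_{j_0}f_0+\sum_{j_0<j\le j_1}\ \sum_{k:\,t_{jk}>\tau_j}d_{jk}N_{jk}.$$
At most $m$ B-splines of one level are nonzero at any point. The terms discarded at level $j$ therefore have a sum with squared norm at most
$$C\sum_{k:\,t_{jk}\le\tau_j}t_{jk}^2\le C\tau_j^{2-u}2^{-jvu}=Cr\mu_j^2.$$
Thus $\|g-f_0\|_n\le C\sqrt r\,(1+\sum_j\mu_j)$.

The terms retained at level $j$ have penalty at most
$$C2^{ja\rho}\tau_j^{\rho-u}2^{-jvu}=C\pi_j\mu_j^{-2(u-\rho)/(2-u)},\qquad\pi_j=r^{\rho/2}2^{ja\rho}\big(r2^{2jv}\big)^{-\frac{2-\rho}{4(s-v)}}.$$
Here we used $u/(2-u)=1/\{2(s-v)\}$. At the two ends,
$$\pi_{j_0}\asymp r^{\rho/2}\Psi_1(r),\qquad\pi_{j_1}\asymp r^{\rho/2-a\rho/(2v)}.$$
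The sequence $\pi_j$ is geometric with ratio $2^\kappa$, where
$$\kappa=a\rho-\frac{(2-\rho)v}{2(s-v)}=\frac{sa\rho-vb}{s-v}.$$
Let $j_*=j_0$ if $\kappa<0$ and $j_*=j_1$ if $\kappa>0$. Choose $\mu_j=2^{-|\kappa||j-j_*|(2-u)/(4u)}$. The penalty at level $j$ is then at most $C\pi_{j_*}2^{-|\kappa||j-j_*|/2}$. Summing over $j$ proves (7) for $\kappa\ne0$, with a constant that depends on $\rho$ only through a lower bound on $|\kappa|$.

It remains to choose $u$. If $p=2$, or if $D=0$ and $s'b\ne sa\rho$, take $u=p$. If $p<2$ and $D\ge1$, the values of $\kappa$ for $v=s'$ and $v=1/2$ differ by at least
$$\frac12\Big(\frac{s'}{s-s'}-\frac{1/2}{s-1/2}\Big)>0.$$
So one of the two choices has $|\kappa|\ge c$, uniformly in $\rho$. Finally, $r^{-a\rho/(2v)}\le r^{-a\rho}\le\Psi_2(r)$ whenever $D\ge1$. □

### 7.3 Proof of Proposition 3.3

By rescaling we may take $\sigma=1$. Let $\Gamma=n(1+\|Y\|_n)$, and let the constants depend on $m$ and $\rho$.

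Comparison with $(K,g)=(1,0)$ shows that $\hat K\le\Gamma^2$, and that $P(\hat f)$ and $\|\hat f\|_n$ are at most $\Gamma^C$. Hence all coefficients $\beta_i$ of $\hat f$ are bounded by $\Gamma^C$. Lagrange interpolation at $x_1,\dots,x_m$ gives the same bound for the $\gamma_k$.

Round all these coefficients towards zero to multiples of $\eta$. This does not increase $P$, and it changes $\hat f$ by at most $(n+m)\eta$ at each point. For $\eta=\Gamma^{-C'}$ with $C'$ large, criterion (2) increases by at most $\varepsilon^2$. Every polynomial piece of the rounded spline has monomial coefficients in $\eta n^{1-m}\mathbb Z$, bounded by $\Gamma^C$. The set $\mathcal Q$ of all such polynomials has size polynomial in $\Gamma$.

For each $K\le\Gamma^2$, form a graph with $n$ layers, each a copy of $\mathcal Q$. The vertex $q$ in layer $i$ costs $\{Y_i-q(x_i)\}^2/n$. Join it to $q'$ in layer $i+1$ whenever $q'-q=\beta(x-x_i)^{m-1}$ for some $\beta$, at cost $\lambda_K|\beta|^\rho$.

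A path through all layers represents a spline in $\mathcal S_n$, and its cost plus $A\varepsilon^2K$ equals (2). The rounded spline is one such path. It therefore suffices to find a shortest path for each $K$ and keep the best result. □

### 7.4 Proof of Proposition 4.1

We first construct splines that fit the noise at a small penalty. Let $K\in[n^\omega/2,n^{1-\omega}]$ be a power of two, and put
$$H=K2^{\lceil\omega L/2\rceil},\qquad z^2=(\omega L/2)\ln2.$$
Since $L\le J$ and $L\rho\le1$, we have $H\le2n^{1-\omega/2}$ and $H^{a\rho}\le CK^{a\rho}$. Also $z^\rho\le C$.

In each of the $H$ cells of length $1/H$, place a B-spline with knot spacing $2^{-m}/H$. For large $n$ these belong to $\mathcal S_n$, and their squared norms are of order $1/H$. Normalizing them gives orthonormal splines $\psi_1,\dots,\psi_H$ with $P(\psi_l)\le CH^{a\rho}\le CK^{a\rho}$.

The variables $\zeta_l=\langle e,\psi_l\rangle_n/\varepsilon$ are independent $N(0,1)$, and
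$$\mathbb P(\zeta_l>z)\ge c\exp(-z^2)\ge cK/H.$$
By the binomial Chernoff bound, at least $cK/2$ of them exceed $z$, except with probability at most $\exp(-cK/8)$. Select $N=\lfloor c'K/L\rfloor$ such indices, and let $g_K=(\varepsilon z/2)\sum\psi_l$, the sum being over the selected indices. For a small constant $c'$ and large $n$,
$$P(g_K)\le\frac{\varepsilon^\rho K^{1+a\rho}}{2L},\qquad2\langle e,g_K\rangle_n-2\|g_K\|_n^2\ge\tfrac12N\varepsilon^2z^2\ge c_1\varepsilon^2K.\tag{8}$$

Consider the event that such a $g_K$ exists for every $K$ above, that $U^2\le n^\omega/2$, and that $\|e\|_n\le2\sigma$. For large $n$ it has probability at least $1-1/n$. We work on this event.

Given $\hat g$ and $g_0$, let $K$ be the largest power of two not exceeding $\min\{M(\hat g),n^{1-\omega}\}$. By (8), $P(g_K)\le P(\hat g)/2$, so $P(g_0+g_K)\le P(\hat g)$. Since $\hat g$ is a bridge fit,
$$\|Y-\hat g\|_n^2\le\|Y-g_0-g_K\|_n^2.$$
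Put $u=f-g_0$ and $v=\hat g-g_0$. Expanding the squares gives
$$2\langle u+e,v\rangle_n-\|v\|_n^2\ge2\langle u+e,g_K\rangle_n-\|g_K\|_n^2.$$
The left side is at most $2\langle e,v\rangle_n+\|u\|_n^2$. By (8), the right side is at least $c_1\varepsilon^2K-\|u\|_n^2$. With $\Delta=\|\hat g-f\|_n^2+\|g_0-f\|_n^2$, we conclude that
$$c_1\varepsilon^2K\le2\langle e,v\rangle_n+2\Delta,\qquad\|v\|_n^2\le2\Delta.\tag{9}$$

Suppose that $M(\hat g)\le n^{1-\omega}$. Then $M(v)\le2M(\hat g)\le4K$, so $M(v)+1+U^2\le6K$. Lemma 7.1 with a small constant $y$ gives
$$2\langle e,v\rangle_n\le\tfrac12c_1\varepsilon^2K+C\|v\|_n^2.$$
Now (9) implies $\Delta\ge c\varepsilon^2M(\hat g)$.

If instead $M(\hat g)>n^{1-\omega}$, then $K\ge n^{1-\omega}/2$. By (9) and the Cauchy–Schwarz inequality, $cn^{-\omega}\le\sqrt\Delta+\Delta$. Hence $\Delta\ge cn^{-2\omega}$. □

### 7.5 Proof of Theorem 4.1

*Upper bound.* Let $r=r_1+r_2$, so that $D/n\le r\le1$ for large $n$. Each $\Psi_k$ is nonincreasing, so $\Psi_k(r)\le(nr/L)^b$ for $k=1,2$. By (1), the spline of Proposition 3.2 has $\varepsilon^2M(g)\le Cr$. Proposition 3.1 now gives part 1.

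*Lower bound.* We need to know how much penalty an accurate spline must carry.

**Lemma 7.2** *Suppose that $d_I(f)^2\ge c_0r/N$ on each of $N$ disjoint grid intervals of length $h$. Then every $g\in\mathcal S_n$ with $\|g-f\|_n^2<c_0r/8$ satisfies*
$$r^{-\rho/2}P(g)\ge cN^{1-\rho/2}h^{-a\rho},$$
*where $c$ depends only on $c_0$.*

**Proof of Lemma 7.2:** On at least $N/2$ of the intervals, $\|(g-f)\mathbf 1_I\|_n^2\le c_0r/(4N)$. On each of these, $d_I(g)\ge\frac12(c_0r/N)^{1/2}$. Apply (4) and sum. □

Fix a nonzero $C^\infty$ function $\varphi$ supported in $(0,1)$. For $0<r\le1$ we define three test functions. In each case $h$ is the largest negative or zero power of two not exceeding the indicated scale.

1. Scale $r^{1/(2s)}$, $N=1/h$, and $f^{[1]}(x)=c_2h^s\sum_{l=0}^{N-1}\varphi(x/h-l)$.
2. Scale $r/D$ and $N=D$. The function $f^{[2]}$ alternates between $0$ and $R$. It switches at the midpoints of the first $D$ cells of length $h$, and vanishes after the last switch.
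3. Scale $r^{1/(2s')}$, $N=1$, and $f^{[3]}(x)=c_2h^{s-1/p}\varphi(x/h)$.

The function $f^{[2]}$ satisfies **F2**. Taylor's formula and $s\le m$ give
$$\operatorname{osc}(f^{[1]},I)\le Cc_2|I|^s,\qquad\operatorname{osc}(f^{[3]},I)^p\le Cc_2^p|I|^{sp-1}\min(1,|I|/h).$$
Over disjoint subintervals of $[0,1]$ that meet $[0,h]$, the sum of $\min(1,|I|/h)$ is at most $2$. Hence $f^{[1]}$ and $f^{[3]}$ satisfy **F1** if $c_2$ is small.

In all three cases $\|f^{[k]}\|_n^2\le Cr$. Neither $\varphi$ nor a step function is a polynomial. By convergence of Riemann sums, $d_I(f^{[k]})^2\ge c_0r/N$ on each of the first $N$ cells of length $h$, provided that $nh$ exceeds a constant. Also $N^{1-\rho/2}h^{-a\rho}\asymp\Psi_k(r)$. So, for $nh$ large, Lemma 7.2 gives
$$\|g-f^{[k]}\|_n^2<c_0r/8\quad\Longrightarrow\quad r^{-\rho/2}P(g)\ge c\Psi_k(r).\tag{10}$$

Choose $k\in\{1,2\}$ so that $r_k$ is the larger of $r_1$ and $r_2$. Take $f=f^{[k]}$ with $r=\eta r_k$, where $\eta\in(0,1)$ is a small constant. All exponents in (3) are at least $1/2$, so for large $n$
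$$n^{-2m/(2m+1)}\le r_k\le(Jn^{-\delta})^{1/2}.\tag{11}$$

We check that $nh\to\infty$ uniformly in $\rho$ and $D$. For $k=1$ this follows from $h\ge r/2$ and (11). For $k=2$, use $1-\alpha(\rho)\ge\rho/3$ and $n/(DL)\ge n^{\delta/2}$ to get
$$nh\ge\frac\eta2L\Big(\frac n{DL}\Big)^{1-\alpha(\rho)}\ge\frac\eta2L2^{\delta\rho J/6}\ge\frac\eta2\min\big(\sqrt J,\,2^{\delta\sqrt J/6}\big).$$
The last step treats $\rho\le J^{-1/2}$ and $\rho>J^{-1/2}$ separately.

Let $\omega=\min\{\delta/5,1/(2m+2)\}$, and work on the event of Proposition 4.1. Suppose that a bridge fit has $\|\hat g-f\|_n^2<c_0r/8$. By (1), (10) and the definition of $r_k$,
$$\Big(\frac{\varepsilon^2M(\hat g)}r\Big)^{1+a\rho}\ge c\Big(\frac L{nr}\Big)^b\Psi_k(r)\ge c\eta^{-b}\ge\frac c\eta,$$
with $c$ independent of $\eta$. For $\eta\le c$ this gives $\varepsilon^2M(\hat g)\ge(c/\eta)^{1/(1+a)}r$. In particular, (11) implies $M(\hat g)\ge n^\omega$ for large $n$. Proposition 4.1 with $g_0=0$ yields
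$$\min\{(c/\eta)^{1/(1+a)}r,\ n^{-2\omega}\}\le Cr,$$
with $C$ independent of $\eta$. By (11), $r=o(n^{-2\omega})$. We reach a contradiction by taking first $\eta$ small and then $n$ large.

Thus every bridge fit has loss at least $c_0\eta r_k/8\ge c_0\eta(r_1+r_2)/16$. □

### 7.6 Proof of Theorem 4.2

*Part 1.* Here the constants may depend on $f$, $D$ and $\rho$. The assumption means that $b<2sa\rho$. Thus $\rho>0$, $b>1$, $r_2\asymp n^{-\alpha(\rho)}$, and $\Psi_1\le\Psi_2$ on $(0,1]$. Proposition 3.2 provides $g_0$ with
$$\|g_0-f\|_n^2\le Cr_2,\qquad P(g_0)\le Cr_2^{1-b}.$$

Let $r=\eta r_2$. Take a grid interval $I$ whose endpoints are within $1/n$ of $\theta\pm r/2$. As $n\to\infty$, we have $n|I|\to\infty$, and the rescaled restriction of $f$ to $I$ tends to a nonconstant step function. Hence $d_I(f)^2\ge c_0r$ for large $n$, with $c_0$ independent of $\eta$.

By Lemma 7.2, a bridge fit with loss below $c_0r/8$ has $P(\hat g)\ge c(\eta r_2)^{1-b}$. For small $\eta$ this is at least $2P(g_0)$. Moreover, (1) at $r_2$ gives
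$$\{\varepsilon^2M(\hat g)/r_2\}^{1+a\rho}\ge c\eta^{1-b}.$$
Choose $0<\omega<\min\{1-\alpha(\rho),\alpha(\rho)/2\}$. For large $n$ we have $M(\hat g)\ge n^\omega$ and $r_2=o(n^{-2\omega})$. On the event of Proposition 4.1, it follows that $\varepsilon^2M(\hat g)\le Cr_2$. Since $b>1$, this is impossible for small $\eta$.

*Part 2.* Repeat Section 7.5 with the index $3$ in place of $2$, and with $\delta=1/2$. The upper bound uses the second statement of Proposition 3.2. For the lower bound, (10) was proved for $k=3$ as well, and (11) still holds. The condition $nh\to\infty$ follows from $h\ge r/2$, since $2s'>1$. □

### 7.7 Proof of Proposition 4.2

Chen, Xu and Ye (2010) use second-order optimality to bound nonzero bridge coefficients from below. We apply this idea in the direction of a B-spline. The constants may depend on $\rho$.

Write $\lambda=\lambda_{\hat K}$. Take $m+1$ consecutive knots $\xi_0<\dots<\xi_m$ of $\hat f$, with coefficients $\hat\beta_0,\dots,\hat\beta_m$, and let $h=\xi_m-\xi_0$. There is a unit vector $(\nu_0,\dots,\nu_m)$ with $\sum_l\nu_l(x-\xi_l)^{m-1}\equiv0$. The spline $\psi=\sum_l\nu_l(x-\xi_l)_+^{m-1}$ vanishes outside $(\xi_0,\xi_m)$, and $\|\psi\|_n^2\le(m+1)h^{2a}$.

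The second derivative of (2) along $\hat f+t\psi$ is nonnegative at $t=0$. Hence
$$\lambda\rho(1-\rho)\sum_l|\hat\beta_l|^{\rho-2}\nu_l^2\le2(m+1)h^{2a}.$$
With $\chi=2a\rho/(2-\rho)$, it follows that $\max_l|\hat\beta_l|^\rho\ge c\lambda^{\rho/(2-\rho)}h^{-\chi}$.

Divide the knots into $G$ disjoint groups of this kind, leaving at most $m$ over. The spans of the groups sum to at most $1$. By convexity of $h\mapsto h^{-\chi}$,
$$\lambda P(\hat f)\ge c\lambda^{2/(2-\rho)}G^{1+\chi}\ge c\varepsilon^2\hat K^{-\chi}G^{1+\chi}.$$
Considering $G\le\hat K$ and $G>\hat K$ separately gives $\varepsilon^2G\le C\operatorname{pen}_{\hat K}(\hat f)$. The proof of the upper bound in Section 7.5 shows that $\mathbb E\operatorname{pen}_{\hat K}(\hat f)\le C(r_1+r_2)$. This proves the first claim.

For the converse, apply (10) with $k=1$, $\rho=0$ and $r=16c_0^{-1}C_0n^{-2s/(2s+1)}$. □
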